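\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\wid}{width}

\title{Ising Models with Arbitrarily Distributed Latent Variables:\\ A Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
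\maketitle

\begin{abstract}
If the external field of an Ising model depends linearly on conditionally Gaussian latent variables, then the observed variables again follow an Ising model. For other latent distributions this structure is lost. We determine the range of interaction strengths in which the observed distribution can still be learned efficiently. The interactions, the loadings and the latent distribution are all unknown. The fields are bounded, but no incoherence, irrepresentability or separation is assumed. If the width of the interaction matrix is at most a constant below one, then a model with $d$ observed and $l$ latent variables can be learned to total variation error $\ep$ in time $d^{O(l+\log(1/\ep))}$. This also holds for nonlinear latent structures of intrinsic dimension $l$. The first term of the exponent is necessary for all algorithms, and the second for statistical query algorithms. For every width bound above one, a single latent variable makes learning to constant error as hard as learning parities with noise, and its statistical query cost is $\exp(\Omega(d^{1/4}))$. Without latent variables there is no such threshold.
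\end{abstract}

\section{Introduction}

The idea of explaining the correlations of many observed variables by a few unobserved ones goes back to Spearman~\cite{Spe}. For binary data it can be combined with direct interactions as follows. Let $\X=\{-1,1\}^d$. The Ising model with interaction matrix $S$, symmetric with zero diagonal, and external field $h\in\R^d$ is
\[
\mu_{S,h}(x)=\frac1{Z(S,h)}\exp\Big(\frac12x^\top Sx+h^\top x\Big).
\]
Suppose that a latent vector $y\in\R^l$ shifts the field to $h=\bar h+R^\top y$, where $R\in\R^{l\times d}$ holds the loadings. If $\Pi$ is the resulting law of $h$, then we observe samples from
\begin{equation}\label{eq:model}
p(x)=\int\mu_{S,h}(x)\,\Pi(dh).
\end{equation}

Nussbaum and Giesen~\cite{NG} study, in the equivalent $\{0,1\}$ coding, the case where the joint density is
\[
p(x,y)\propto\exp\Big(\frac12x^\top Sx+\bar h^\top x+y^\top Rx-\frac12y^\top\Lambda y\Big),\qquad\Lambda\succ0.
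\]
Then $y$ is Gaussian given $x$, and $p$ is an Ising model with interactions $S+R^\top\Lambda^{-1}R$. They prove that a convex likelihood problem recovers the two summands under stability, incoherence and gap conditions. They do not address the cost of evaluating the likelihood.

The conditional Gaussian case is very special. It forces the latent density to be
\[
p(y)\propto Z(S,\bar h+R^\top y)\exp\Big(-\frac12y^\top\Lambda y\Big),
\]
which depends on the parameters of the observed variables. Even a normally distributed latent trait is in general not of this form. For a general law $\Pi$, the distribution~\eqref{eq:model} is not an Ising model, its parameters need not be identifiable, and its log-likelihood is not concave. Estimating $p$ itself remains a well-posed problem. However, a single latent variable can already produce polynomially many distinguishable mixture components, and neighboring components overlap.

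We ask whether $p$ can be learned in time polynomial in $d$. The answer is governed by the \emph{width}
\[
\wid(S)=\max_i\sum_j|S_{ij}|.
\]
If the width is bounded by a constant below one, then polynomial time suffices for every fixed number of latent variables and every fixed accuracy. If it may exceed one by any constant, then one latent variable is enough to hide a noisy parity.

\section{Related Work}

\emph{Fully observed models.} Ising models of bounded width can be learned in total variation in polynomial time, whatever the bound is~\cite{KM}; see~\cite{DKY} for recent sample bounds. The output is an Ising model, which can be evaluated up to normalization. Producing a \emph{sampler} is cryptographically hard at low temperature~\cite{RV}. Our lower bounds are of another kind. They apply to unnormalized hypotheses, and our hard distributions are easy to sample approximately once their parameters are known.

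\medskip
\emph{Sparse + low-rank models.} These were introduced for Gaussian data in~\cite{CPW} and carried over to binary data in~\cite{CLLY,NG}. The closest algorithmic result is due to Koehler, Lee and Vuong~\cite{KLV}. They learn Ising models with $l$ outlying eigenvalues and a high-temperature bulk, at a cost whose exponent is $O(l)$. Their method fits the conditional distributions by pseudo-likelihood, so it needs the observed distribution to be an Ising model. Unknown latent distributions are studied in item response theory, where $S=0$; see for example~\cite{CCWX}.

\medskip
\emph{Mixtures.} Mixtures of $k$ binary product distributions can be learned in time $O_k((d/\ep)^{O(k^2)})$ \cite{FOS,CM}. Gatmiry, Kelner and Lee~\cite{GKL} learn Gaussian location mixtures whose means lie in $k$ balls of constant radius in quasi-polynomial time. In our model the corresponding $k$ can be $d^{\Theta(l)}$. Thus even a running time of $d^{O(\log k)}$ would not be polynomial. We need an exponent that depends on the dimension of the latent set and not on its size.

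\medskip
\emph{Placement of our work.} To our knowledge, this is the first polynomial-time guarantee in total variation for~\eqref{eq:model} with unknown $S$ and an arbitrary low-dimensional $\Pi$, and the first computational threshold for this model. The main new tool is a localization procedure whose accuracy depends only on the local growth of $\Pi$.

Several ingredients are borrowed. Clustering by sum-of-squares moment bounds is due to~\cite{HL,KSS}, and we use the certificates of~\cite{DHPT}. Local polynomial expansions around warm starts appear for Gaussian mixtures in~\cite{GKL,TH}. Positive semidefinite function models come from~\cite{MBR} and were applied to Gaussian mixtures in~\cite{PSD}. Polynomial approximation under high-temperature Ising models is studied in~\cite{CGMV}. Our lower bounds combine the hardness of noisy parity distributions~\cite{BFJ,KMR} with phase gadgets in the spirit of~\cite{Sly} and hidden non-Gaussian directions as in~\cite{DKS}. Noisy parities were encoded with many hidden binary units in~\cite{BKM}.

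\section{Learnability Below and Above the Threshold}

We first explain informally why the width matters. Then we give the assumptions, state the theorems, and outline the main proof.

\subsection{The role of the temperature}

For a vector $v$ and a function $w\ge0$, consider the joint density
\begin{equation}\label{eq:tilt}
p(x,y)\propto\mu_{S_0,0}(x)\,w(y)\exp\Big(-\frac k2(y-v^\top x)^2\Big).
\end{equation}
Given $y$, this is an Ising model with field $kyv$ whose interactions are the off-diagonal entries of $S_0-kvv^\top$. Hence one latent variable can multiply an Ising model by any nonnegative function of $v^\top x$, smoothed at scale $k^{-1/2}$. Bounded width forces this scale to be at least of order $\|v\|$.

At high temperature, $v^\top x$ fluctuates only on the scale $\|v\|$. The multiplier is then smooth over the relevant range and close to a polynomial of low degree. At low temperature the fluctuations can be far larger, and the multiplier can oscillate often enough to compute a parity.

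\subsection{Assumptions}

Throughout, $\tn S$ denotes either $\wid(S)$ or the spectral diameter $\lambda_{\max}(S)-\lambda_{\min}(S)$. All results hold for both choices. We fix $\gamma>0$ and $B\ge2$, and assume $d\ge2$.

\paragraph{Boundedness.} The first assumption is the usual one for fully observed Ising models. It does not require $S$ to be sparse.

\begin{assumption}[Boundedness]\label{a:b}
We have $\tn S\le\gamma$ and $\wid(S)\le B$, and the support $H$ of $\Pi$ lies in $[-B,B]^d$.
\end{assumption}

\paragraph{Latent dimension.} The second assumption limits the number of latent variables.

\begin{assumption}[Dimension]\label{a:d}
There is an integer $l\ge1$ such that, for all $\rho,K\ge1$, a Euclidean ball of radius $K\rho$ contains at most $(3K)^l$ points of $H$ with pairwise distances greater than $\rho$.
\end{assumption}

By a volume comparison, this holds when $h=\bar h+R^\top y$ with $y\in\R^l$, for every $R$ and every law of $y$. For a union of $k$ such affine spaces it holds with $l+\lceil\log_3k\rceil$ in place of $l$, which covers models with both latent classes and latent traits. For a bi-Lipschitz image of a subset of $\R^l$ with distortion $\kappa$ it holds with $\lceil l\log_3(5\kappa)\rceil$.

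We write $\cP(\gamma,B,l)$ for the set of distributions~\eqref{eq:model} that satisfy both assumptions.

\subsection{Threshold theorems}

\begin{theorem}[Learning below the threshold]\label{thm:main}
Let $\gamma<1$. There are a constant $C=C(\gamma,B)$ and randomized algorithms with the following guarantees. They are given $l$ and independent samples from any $p\in\cP(\gamma,B,l)$, and succeed with probability at least $0.9$.
\begin{itemize}
\item[a)] For $\ep\in(0,1/2)$, with time and sample size $d^{C(l+\log(1/\ep))}$, one obtains a function $\hat q\ge0$ with $\|\hat q-p\|_1\le\ep$ and a sampler whose law is within total variation $\ep$ of $p$. The same time bound applies to evaluating $\hat q$ and to running the sampler.
\item[b)] With time and sample size $d^{Cl}$, one obtains a matrix $\hat S$ with $\|\hat S-S\|_F^2\le Cl\log d$.
\end{itemize}
\end{theorem}

If the nonzero entries of $S$ have magnitude at least $s_{\min}$, then thresholding $\hat S$ recovers the graph up to $O(l\log d/s_{\min}^2)$ edges. An error of order $l$ cannot be avoided for $l\le d/2$. Indeed, $e^{sx_1x_2}\propto\cosh(u(x_1+x_2))$ when $\cosh2u=e^{2s}$, so each latent variable can imitate an edge.

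A \emph{statistical query} (SQ) algorithm with tolerance $\zeta$ asks for expectations $\E_p\varphi$ of functions $\varphi:\X\to[-1,1]$ and receives them up to error $\zeta$. Its \emph{cost} is the number of queries divided by $\zeta^2$. The \emph{LPN assumption}, in its standard decision form with noise rate $1/4$, is the following. For a uniformly random $T\subseteq[k]$ that contains $k$, no polynomial-time algorithm distinguishes with constant advantage between samples from the density $2^{-k}(1+\frac12\prod_{j\in T}\sigma_j)$ on $\{-1,1\}^k$ and uniform samples.

\begin{theorem}[Hardness above the threshold]\label{thm:hard}
Let $\gamma>1$, and consider the distributions in $\cP(\gamma,B,1)$ whose fields lie on a line.
\begin{itemize}
\item[a)] Every SQ algorithm that learns them to total variation error $1/5$ with probability at least $1/2$ has cost $\exp(\Omega(d^{1/4}))$, however its output is represented.
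\item[b)] Under the LPN assumption, no polynomial-time algorithm learns them to total variation error $1/10$ with probability at least $1/2$ by a hypothesis that can be evaluated, up to normalization, in polynomial time.
\end{itemize}
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:exp}
For every $\gamma>0$ there is $c>0$ such that the following holds for large $d$ and for algorithms with success probability at least $1/2$.
\begin{itemize}
\item[a)] For $l\le\sqrt d$, learning $\cP(\gamma,B,l)$ to total variation error $1/10$ needs $d^{cl}$ samples.
\item[b)] For $e^{-\sqrt d}\le\ep\le c$, learning $\cP(\gamma,B,1)$ to total variation error $\ep$ has SQ cost at least $d^{c\log(1/\ep)}$.
\end{itemize}
Both bounds hold already when the latent variables enter linearly.
\end{theorem}

\subsection{Outline of the proof}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the lower bounds in the appendices. Write $\tau$ for $l+\log(1/\ep)$, rounded up. There are four steps.
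\begin{itemize}
\item[(1)] Around most fields $h_0$, the $\Pi$-mass of a ball grows at most like the $\tau$-th power of its radius. This will replace a lower bound on mixing weights.
\item[(2)] Given a rough estimate of the mean of $\mu_{S,h_0}$, a semidefinite program selects pairs of sample points that have similar latent fields. Fitting an Ising model to the partners of one random point reduces the normalized error from $K$ to $O(\sqrt K)$. Iteration gives a list of Ising models such that most components are within divergence $O(\tau)$ of a model on the list.
\item[(3)] Such a component is close to the listed model times the square of a polynomial of degree $O(\tau)$.
\item[(4)] Sums of these functions form a convex set of dimension $d^{O(\tau)}$, over which we maximize the likelihood.
\end{itemize}

\section{Discussion}

Below the threshold, dropping the conditional Gaussian assumption leaves the problem polynomial for each fixed accuracy, with an exponent that grows like $\log(1/\ep)$. Above the threshold, dropping it makes the problem intractable.

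The results have limits. Our hypothesis is not itself of the form~\eqref{eq:model}, the fields must be bounded, and the constants are far from practical. The case $\gamma=1$ is not settled. The term $\log(1/\ep)$ is shown to be necessary only for SQ algorithms, or relative to the sparse noisy parity problem (Appendix~\ref{app:exp}). Finally, our computationally hard instances have growing degree, so better algorithms may exist for graphs of constant degree.

\section{Proof of the Learning Theorem}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Constants and notation.} The symbols $c,C$ denote positive constants that depend only on $\gamma$ and $B$ and may change from line to line. Numbered constants are fixed. We write $\asymp$ for equality up to such factors. We may assume that $\ep$ is smaller than a suitable constant. Set
\[
\tau=l+\lceil\log(1/\ep)\rceil,\qquad t=8\tau,\qquad r=\sqrt t,\qquad\eta=(1-\gamma)/4.
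\]
Note that $C^\tau$ and $1/\ep$ are both $d^{O(\tau)}$.

Let $\Theta$ be the set of all parameters $(S',h')$ with $\tn{S'}\le\gamma$, $\wid(S')\le B$ and $\|h'\|_\infty\le B$. It is convex and symmetric. Hence $(1-u)\theta+u\theta'\in\Theta^+:=(1+2\eta)\Theta$ for $\theta,\theta'\in\Theta$ and $u\in[-\eta,1+\eta]$. Moreover, $(1+2\eta)\gamma<1$. The mean of $\mu_\theta$ is $m_\theta$. For the true matrix $S$ we abbreviate $m_h=m_{S,h}$. Closed Euclidean balls are written $\Ball(h,\rho)$.

\paragraph{Poincar\'e inequality.} Let $\partial_if$ be half the difference of the values of $f$ at $x_i=1$ and at $x_i=-1$.

\begin{fact}[\cite{Wu} for the width, \cite{EKZ} for the spectral diameter]\label{f:pi}
If $\tn S<1$, then under $\mu_{S,h}$, for all $h\in\R^d$ and $f:\X\to\R$,
\[
(1-\tn S)\Var f\le\sum_i\E\Var(f\mid x_{-i})\le\E\sum_i(\partial_if)^2.
\]
\end{fact}

In particular, $\Cov(x)\preceq CI$ for every field. The Hessian of the cumulant generating function is the covariance at a shifted field, and therefore
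\begin{equation}\label{eq:subg}
\E_\theta\exp\ip{v,x-m_\theta}\le\exp(C\|v\|^2)\qquad(\theta\in\Theta,\ v\in\R^d).
\end{equation}

\paragraph{Computation.} By Fact~\ref{f:pi}, the Glauber dynamics samples from $\mu_\theta$, $\theta\in\Theta$, to total variation error $\delta$ in time polynomial in $d$ and $\log(1/\delta)$. So we can estimate expectations, and we can estimate $\log Z(\theta)$ by integrating its derivative along the segment from $0$ to $\theta$. Accuracy $\delta$ takes time polynomial in $d/\delta$. Projected gradient ascent with estimated gradients then maximizes any weighted average log-likelihood over $\Theta$, up to additive error $1$, in polynomial time. The failure probabilities of these standard subroutines are made negligible by repetition, and we do not track them. All convex programs below need to be solved only to additive accuracy $1$ or $\ep$.

\paragraph{Sums of squares.} For forms $f,g$ of degree $t$ in $v\in\R^d$, write $f\preceq g$ if $g-f$ is a sum of squares. Let
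\[
\sos(f)=\min\{\lambda:f\preceq\lambda\|v\|^t\}.
\]
This function is sublinear and monotone under $\preceq$, and $f(v)\le\sos(f)$ for unit vectors $v$. It is given by a semidefinite program of size $d^{O(t)}$. For vectors $u,u'$ and tensors $T$ we have
\begin{equation}\label{eq:sos}
\ip{u+u',v}^t\preceq2^t\big(\ip{u,v}^t+\ip{u',v}^t\big),\qquad\ip{T,v^{\otimes t}}\preceq\|T\|_F\|v\|^t.
\end{equation}
The first relation holds because nonnegative forms in two variables are sums of squares. The second follows by viewing $T$ as a quadratic form in $v^{\otimes t/2}$. It includes $\ip{u,v}^t\preceq\|u\|^t\|v\|^t$.

\begin{fact}[\cite{DHPT}]\label{f:sos}
There is an absolute constant $C$ such that, if a centered random vector $\xi$ satisfies $\E\exp\ip{v,\xi}\le\exp(s^2\|v\|^2)$ for all $v$, then $\E\ip{\xi,v}^t\preceq(Cs\sqrt t)^t\|v\|^t$ for every even $t$.
\end{fact}

\subsection{Geometry of the high-temperature family}

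\begin{lemma}\label{l:var}
Let $\theta\in\Theta^+$ and $Q(x)=\frac12x^\top Ax+b^\top x$, where $A$ is symmetric with zero diagonal. Then $\Var_\theta Q\asymp\|A\|_F^2+\|Am_\theta+b\|^2$.
\end{lemma}

\begin{proof}
Write $\theta=(S,h)$ and $g(x)=Ax+b$. Since $\partial_iQ=g_i$, Fact~\ref{f:pi} gives $\Var Q\le C\,\E\|g\|^2$.

For the lower bound let $e_i(x)=x_i-\E[x_i\mid x_{-i}]=x_i-\tanh((Sx+h)_i)$ and $U=\sum_ie_ig_i$. The function $g_i$ does not depend on $x_i$, and the local fields $(Sx+h)_i$ are bounded. Thus $\E U=0$ and
\begin{equation}\label{eq:UQ}
\E[UQ]=\sum_i\E\big[\Var(x_i\mid x_{-i})\,g_i^2\big]\ge c\,\E\|g\|^2.
\end{equation}
Let $J_{ij}=\mathbf 1_{i=j}+|S_{ij}|$. Flipping $x_j$ changes $e_i$ by at most $2J_{ij}$ and changes $g_i$ by $-2x_jA_{ij}$. Hence
\[
|\partial_jU|\le\sum_iJ_{ij}\big(|g_i|+2|A_{ij}|\big)+|(Ae)_j|.
\]
The row and column sums of $J$ are bounded, so Fact~\ref{f:pi} yields
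\begin{equation}\label{eq:U}
\E U^2\le C\big(\E\|g\|^2+\|A\|_F^2+\E\|Ae\|^2\big).
\end{equation}

First take $A=0$. Then \eqref{eq:U} says $\E(b^\top e)^2\le C\|b\|^2$. With \eqref{eq:UQ} and Cauchy--Schwarz we get $\Var(b^\top x)\ge c\|b\|^2$. So $cI\preceq\Cov(x)\preceq CI$. For general $A$ these facts give $\E\|Ae\|^2\le C\|A\|_F^2$ and $\E\|g\|^2\asymp\|A\|_F^2+\|Am_\theta+b\|^2$. Therefore $\E U^2\le C\,\E\|g\|^2$, and Cauchy--Schwarz in \eqref{eq:UQ} shows $\Var Q\ge c\,\E\|g\|^2$.
\end{proof}

We measure distances between parameters by
\[
\Delta(\theta,\theta')^2=\Var_\theta\log(\mu_{\theta'}/\mu_\theta).
\]

\begin{lemma}\label{l:geo}
Let $\theta=(S,h)$ and $\theta'=(S',h')$ be in $\Theta$, and let $\Delta=\Delta(\theta,\theta')$.
\begin{itemize}
\item[(a)] $\|S-S'\|_F+\|m_\theta-m_{\theta'}\|\le C\Delta$.
\item[(b)] The function $\psi(u)=\log\sum_x\mu_\theta(x)^{1-u}\mu_{\theta'}(x)^u$ satisfies $\psi(1/2)\le-c\Delta^2$, and $\psi\le C\Delta^2$ on $[-\eta,1+\eta]$.
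\item[(c)] If $S=S'$, then $\Delta\asymp\|h-h'\|$ and $\ip{m_{\theta'}-m_\theta,h'-h}\ge c\|h-h'\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=S'-S$, $b=h'-h$, and let $Q$ be as in Lemma~\ref{l:var}. For $\theta_u=(1-u)\theta+u\theta'$ put $m(u)=m_{\theta_u}$ and $F(u)=\|A\|_F^2+\|Am(u)+b\|^2$. On $[-\eta,1+\eta]$ we have $\psi''(u)=\Var_{\theta_u}Q\asymp F(u)$. Also $m'(u)=\Cov_{\theta_u}(x,Q)$, so $\|m'\|\le C\sqrt F$. Since $\|A\|\le2B$, it follows that $|F'|\le CF$. By Gr\"onwall's inequality, $\psi''\asymp F\asymp F(0)\asymp\Delta^2$ on the whole interval.

Part (a) follows from $\|A\|_F^2\le F$ and by integrating $m'$. Part (b) follows from $\psi(0)=\psi(1)=0$. If $A=0$, then $F=\|b\|^2$ and $\ip{m(1)-m(0),b}=\int_0^1\psi''$, which gives (c).
\end{proof}

\subsection{Step 1: Typical fields and typical samples}

Call $h_0\in H$ \emph{typical} if
\begin{equation}\label{eq:typ}
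\Pi(\Ball(h_0,Kr))\le(70K)^\tau\,\Pi(\Ball(h_0,r))\qquad\text{for all }K\ge1.
\end{equation}

\begin{lemma}\label{l:typ}
The typical fields have $\Pi$-mass at least $1-\ep$.
\end{lemma}

\begin{proof}
Take a maximal set of centers in $H$ with pairwise distances greater than $r/2$, and assign each point of $H$ to a nearest center. If $h$ lies in the cell of the center $z$, then $\Ball(h,r)$ contains that cell, and $\Ball(h,2^jr)\subseteq\Ball(z,2^{j+1}r)$. Thus, for $j\ge0$,
\[
\int\frac{\Pi(\Ball(h,2^jr))}{\Pi(\Ball(h,r))}\,\Pi(dh)\le\sum_z\Pi(\Ball(z,2^{j+1}r))\le(12\cdot2^j)^l.
\]
The last step holds because Assumption~\ref{a:d} bounds the number of these balls that contain a given point. By Markov's inequality, outside a set of mass $\ep$ the integrand is at most $(12\cdot2^j)^l2^{j+1}/\ep$ for all $j$. For $K\le2^j<2K$ this is at most $(24eK)^\tau$.
\end{proof}

Fix a typical $h_0$. Let $\theta_0=(S,h_0)$, $m_0=m_{h_0}$ and $\alpha=\Pi(\Ball(h_0,r))$. Taking $K=2B\sqrt d$ in \eqref{eq:typ} shows $\alpha\ge d^{-C\tau}$.

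\paragraph{Shells and directions.} Let $D_0$ be a large constant. The letter $D$ ranges over the powers of two with $D\ge D_0$. \emph{Shell $D$} is the set of $h\in H$ with $Dr<\|h-h_0\|\le2Dr$. We claim that there is a set $V_D$ of at most $C^l$ unit vectors such that each $h$ in shell $D$ has a vector $v(h)\in V_D$ with
\begin{equation}\label{eq:dir}
\ip{m_h-m_0,v(h)}\ge2c_0Dr.
\end{equation}
To see this, take a maximal $c'Dr$-separated subset of the shell, where $c'$ is a small constant and $c'D_0\ge1$. It has at most $(6/c')^l$ points. For $h$ choose a point $h'$ of this subset within distance $c'Dr$, and let $v(h)=(h'-h_0)/\|h'-h_0\|$. By Lemma~\ref{l:geo}, $\ip{m_{h'}-m_0,v(h)}\ge cDr$ and $\|m_h-m_{h'}\|\le Cc'Dr$. This proves \eqref{eq:dir}.

\paragraph{The sample.} Let $x_1,\dots,x_n\in\X$ be the sample points and $h_1,\dots,h_n$ their unobserved fields. We index them by $a$ and $b$. Put
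\[
N=\alpha n,\qquad G=\{a:\|h_a-h_0\|\le r\}.
\]
An index $a$ whose field lies in shell $D$ is \emph{regular} if $\ip{x_a-m_0,v(h_a)}\ge c_0Dr$, and \emph{irregular} otherwise.

\begin{lemma}\label{l:sample}
For a suitable $n=d^{O(\tau)}$, the following hold with probability at least $1-\ep$.
\begin{itemize}
\item[(a)] $N/2\le|G|\le2N$, and for all $K\ge1$ at most $(CK)^\tau N$ indices have $\|h_a-h_0\|\le Kr$.
\item[(b)] Shell $D$ contains at most $D^{-t}N$ irregular indices, for every $D$.
\item[(c)] $\sum_{a\in G}\ip{x_a-m_0,v}^t\preceq(Cr)^tN\|v\|^t$.
\item[(d)] For every probability vector $\omega$ with $\max_a\omega_a\le16/N$ and every $\hat\theta\in\Theta$ that maximizes $\sum_a\omega_a\log\mu_\theta(x_a)$ over $\Theta$ up to additive error $1$,
\[
\Delta(\theta_0,\hat\theta)^2\le C\Big(t+\sum_a\omega_a\|h_a-h_0\|^2\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $\alpha\ge d^{-C\tau}$, we can make $N$ exceed any fixed power of $d^\tau$. We show that each part then fails with probability at most $\ep/4$.

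(a) Apply \eqref{eq:typ} and Chernoff's bound to the $O(\log d)$ relevant powers of two $K$.

(b) By \eqref{eq:subg} and \eqref{eq:dir}, an index in shell $D$ is irregular with conditional probability at most $e^{-cD^2t}$. By \eqref{eq:typ} and Markov's inequality, the failure probability is at most $\sum_DD^t(140D)^\tau e^{-cD^2t}$. This is below $e^{-t}$ if $D_0$ is large.

(c) Condition on the fields, and suppose $|G|\le2N$. Let $\xi_a=x_a-m_{h_a}$. By \eqref{eq:subg} and Fact~\ref{f:sos}, $\E\ip{\xi_a,v}^t\preceq(Cr)^t\|v\|^t$. The tensor $T=\sum_{a\in G}(\xi_a^{\otimes t}-\E\xi_a^{\otimes t})$ satisfies $\E\|T\|_F^2\le2N(4d)^t$. So $\|T\|_F\le N$ except with probability $2(4d)^t/N$. Finally, $\|m_{h_a}-m_0\|\le Cr$ for $a\in G$ by Lemma~\ref{l:geo}. The claim follows from \eqref{eq:sos}.

(d) Let $\kappa=\eta/(2+2\eta)$. H\"older's inequality and Lemma~\ref{l:geo} give, for $h\in H$ and $\theta\in\Theta$,
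\begin{align*}
\E_{S,h}\Big(\frac{\mu_\theta}{\mu_{\theta_0}}\Big)^\kappa
&\le\Big[\E_{\theta_0}\Big(\frac{\mu_{S,h}}{\mu_{\theta_0}}\Big)^{1+\eta}\Big]^{\frac1{1+\eta}}\Big[\E_{\theta_0}\Big(\frac{\mu_\theta}{\mu_{\theta_0}}\Big)^{1/2}\Big]^{\frac\eta{1+\eta}}\\
&\le\exp\big(C\|h-h_0\|^2-c_1\Delta(\theta_0,\theta)^2\big).
\end{align*}
Define
\[
Y_a(\theta)=\kappa\log\frac{\mu_\theta(x_a)}{\mu_{\theta_0}(x_a)}+c_1\Delta(\theta_0,\theta)^2-C_0\big(t+\|h_a-h_0\|^2\big).
\]
If $C_0$ is large, then by \eqref{eq:typ}
\[
\E e^{Y_a(\theta)}\le e^{-C_0t}\int e^{-\|h-h_0\|^2}\Pi(dh)\le\alpha e^{-C_0t}\sum_{K=1}^\infty(70K)^\tau e^{-(K-1)^2t}\le\alpha.
\]
Hence $\E\exp\sum_aY_a(\theta)_+\le(1+\alpha)^n\le e^N$, and $\sum_aY_a(\theta)_+\le2N$ except with probability $e^{-N}$. Each $Y_a$ is $d^{O(1)}$-Lipschitz on $\Theta$. A union bound over a net of size $\exp(O(d^2\log(nd)))$ therefore gives $\sum_aY_a(\theta)_+\le3N$ for all $\theta\in\Theta$ at once.

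On this event $\sum_a\omega_aY_a(\hat\theta)\le48$. Since $\theta_0\in\Theta$, we also have $\sum_a\omega_a\log(\mu_{\hat\theta}(x_a)/\mu_{\theta_0}(x_a))\ge-1$. The two inequalities imply the claim.
\end{proof}

\subsection{Step 2: Localization by selecting pairs}

One \emph{round} of the algorithm takes a center $z\in\R^d$ and a number $K\ge1$. It does not use $h_0$. For $a,b\in[n]$ let
\[
f_{ab}(v)=\ip{x_a-x_b,v}^t+K^{-t}\ip{x_a-z,v}^t+K^{-t}\ip{x_b-z,v}^t,
\]
and write $|W|=\sum_{a,b}W_{ab}$.
\begin{enumerate}
\item Solve, up to additive error $1$, the semidefinite program
\begin{equation}\label{eq:pairs}
\max_{W\in[0,1]^{n\times n}}\ |W|-(C_1r)^{-t}\sos\Big(\sum_{a,b}W_{ab}f_{ab}\Big).\tag{P}
\end{equation}
\item Draw a row of $W$ with probability proportional to its sum, and normalize it to a probability vector $\omega$. If $W=0$, let $\omega$ be uniform.
\item Compute $\hat\theta$ from $\omega$ as in Lemma~\ref{l:sample}(d), and a new center $z'$ with $\|z'-m_{\hat\theta}\|\le1$.
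\end{enumerate}

\begin{proposition}[Contraction]\label{p:round}
There are constants $C_1,C_2\ge1$ with the following property. Suppose that the conclusions of Lemma~\ref{l:sample} hold and that $\|z-m_0\|\le Kr$. Then, with probability at least $(CK)^{-2\tau}$ over the choice of the row,
\[
\Delta(\theta_0,\hat\theta)^2\le CKt\qquad\text{and}\qquad\|z'-m_0\|\le C_2\sqrt K\,r.
\]
\end{proposition}

\begin{proof}
We show in turn that $W$ keeps many pairs from $G$, that its total weight is not too large, and that it rarely pairs $G$ with distant shells.

\emph{Pairs from $G$ are kept.} By Lemma~\ref{l:sample}(a,c), \eqref{eq:sos} and $\|z-m_0\|\le Kr$, we can fix $C_1$ so that
\[
\sum_{a,b\in G}f_{ab}\preceq\tfrac14(C_1r)^t|G|^2\|v\|^t.
\]
Each $f_{ab}$ is a sum of squares. So raising all entries of $W$ on $G\times G$ to $1$ increases the penalty in \eqref{eq:pairs} by at most $|G|^2/4$. As $W$ is optimal up to $1$, it increases $|W|$ by at most $|G|^2/4+1$. Thus
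\begin{equation}\label{eq:WG}
W_G:=\sum_{a\in G}\sum_{b=1}^nW_{ab}\ge|G|^2/2\ge N^2/8.
\end{equation}
The indicator of $G\times G$ has objective value at least $3|G|^2/4$, so the value of $W$ is nonnegative. This gives
\begin{equation}\label{eq:mom}
\sum_{a,b}W_{ab}f_{ab}(v)\le(C_1r)^t|W|\qquad\text{for all unit vectors }v.
\end{equation}

\emph{The total weight is controlled.} Let $D\ge2K/c_0$. A regular index $a$ in shell $D$ has $\ip{x_a-z,v(h_a)}\ge c_0Dr/2$. Sum \eqref{eq:mom} over $v\in V_D$. It follows that the pairs with a regular endpoint in shell $D$ have weight at most
\[
|V_D|\Big(\frac{2C_1K}{c_0D}\Big)^t|W|\le(CK/D)^t|W|.
\]
The sum of these bounds over $D\ge C'K$ is at most $|W|/2$ if the constant $C'$ is large. In every other pair, each endpoint is irregular or has its field within distance $2C'Kr$ of $h_0$. By Lemma~\ref{l:sample}(a,b) there are at most $(CK)^\tau N$ such indices. Hence
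\begin{equation}\label{eq:tot}
|W|\le(CK)^{2\tau}N^2.
\end{equation}

\emph{Few pairs join $G$ to a distant shell.} Consider the pairs $(a,b)$ with $a\in G$ and $b$ in shell $D$. They are of three types.
\begin{itemize}
\item The index $b$ is irregular. There are at most $2D^{-t}N^2$ such pairs.
\item Some $v\in V_D$ has $\ip{x_a-m_0,v}>c_0Dr/2$. By Lemma~\ref{l:sample}(c), at most $(C/D)^tN$ indices $a\in G$ have this property. The shell contains at most $(CD)^\tau N$ indices.
\item Otherwise $\ip{x_b-x_a,v(h_b)}\ge c_0Dr/2$. By \eqref{eq:mom}, summed over $V_D$, these pairs have weight at most $(C/D)^t|W|$.
\end{itemize}
With \eqref{eq:tot}, the total weight is at most $(C/D)^t(D^\tau+K^{2\tau})N^2$. For $D\ge\sqrt K$ this is at most $(C/D)^{t/2}N^2$, because $t=8\tau$. For $D\ge C'\sqrt K$ it is therefore at most $CD^{-3}N^2$. All indices outside these shells have fields within distance $2C'\sqrt K\,r$ of $h_0$. Using \eqref{eq:WG} we obtain
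\begin{equation}\label{eq:near}
\sum_{a\in G}\sum_{b=1}^nW_{ab}\|h_b-h_0\|^2\le CKt\,W_G+C\sum_DD^2t\,D^{-3}N^2\le C_3Kt\,W_G.
\end{equation}

\emph{Choice of the row.} The rows in $G$ with sum below $|G|/8$ carry weight at most $|G|^2/8\le W_G/4$. By \eqref{eq:near}, the rows in $G$ whose normalization satisfies $\sum_b\omega_b\|h_b-h_0\|^2>4C_3Kt$ also carry at most $W_G/4$. One of the remaining rows in $G$ is drawn with probability at least $W_G/(2|W|)\ge(CK)^{-2\tau}$. For such a row, $\omega_b\le8/|G|\le16/N$. Lemma~\ref{l:sample}(d) gives the first claim, and Lemma~\ref{l:geo}(a) then gives the second.
\end{proof}

\begin{proposition}[List of reference models]\label{p:list}
In time $d^{O(\tau)}$ one can compute $\theta_1,\dots,\theta_M\in\Theta$, with $M=d^{O(\tau)}$, such that with probability at least $0.99$
\[
\Pi\Big\{h:\min_{1\le j\le M}\Delta((S,h),\theta_j)^2\le Ct\Big\}\ge1-300\ep.
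\]
\end{proposition}

\begin{proof}
A \emph{run} starts at $z=0$ and performs rounds with $K_i=C_2^2d^{2^{-i}}$ for $i=0,\dots,I=\lceil\log_2\log_2d\rceil$. Each round passes its new center to the next, and the run returns the last $\hat\theta$. We have $\|m_0\|\le K_0r$, $K_{i+1}=C_2\sqrt{K_i}$ and $K_I\le2C_2^2$.

Fix a typical $h_0$ and a sample as in Lemma~\ref{l:sample}. By Proposition~\ref{p:round}, a run returns $\hat\theta$ with $\Delta(\theta_0,\hat\theta)^2\le Ct$ with probability at least
\[
\prod_{i=0}^I(CK_i)^{-2\tau}\ge(C^{I+1}d^2)^{-2\tau}\ge d^{-C\tau}.
\]
Perform $M=d^{O(\tau)}$ independent runs on the same sample, so that one of them succeeds except with probability $\ep$. Then each typical field is missed with probability at most $2\ep$. By Lemma~\ref{l:typ} and Fubini's theorem, the missed $\Pi$-mass has expectation at most $3\ep$. Markov's inequality concludes the proof.
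\end{proof}

\subsection{Step 3: Polynomial corrections}

A divergence of order $t$ is far too large for closeness in total variation. It is small enough, however, for a low-degree correction.

\begin{lemma}\label{l:poly}
Let $\theta,\theta'\in\Theta$ and $\nu=\mu_{\theta'}$. There is a multilinear polynomial $P$ of degree at most $C(\Delta(\theta,\theta')^2+\log(1/\ep))$ with $\E_\nu P^2=1$ and $\|\mu_\theta-\nu P^2\|_1\le\ep$.
\end{lemma}

\begin{proof}
We use the classical device of summing a power series after a conformal change of variable. The function $L=\log(\mu_\theta/\nu)$ is a quadratic polynomial on $\X$. Let $\Delta=\Delta(\theta,\theta')$. For complex $u$ in the strip $-\eta<\operatorname{Re}u<1+\eta$, Lemma~\ref{l:geo}(b) gives
\[
\|e^{uL/2}\|_{L^2(\nu)}^2=e^{\psi(1-\operatorname{Re}u)}\le e^{C\Delta^2}.
\]
Let $g$ map the unit disc conformally onto this strip, with $g(0)=0$ and $g'(0)>0$. It has real Taylor coefficients, and $w_0=g^{-1}(1)\in(0,1)$ depends only on $\eta$. Expand
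\[
e^{g(w)L/2}=\sum_{j\ge0}w^jP_j.
\]
Since $g(0)=0$, the coefficient $P_j$ is a real polynomial of degree at most $j$ in $L$. Cauchy's estimate gives $\|P_j\|_{L^2(\nu)}\le e^{C\Delta^2}$. At $w=w_0$ the series equals $\sqrt{\mu_\theta/\nu}$. Truncating it after $C(\Delta^2+\log(1/\ep))$ terms leaves an error of at most $\ep/4$ in $L^2(\nu)$. Normalization at most doubles the error. For the resulting polynomial, reduced to multilinear form,
\[
\|\mu_\theta-\nu P^2\|_1\le\|\sqrt{\mu_\theta}-\sqrt\nu P\|_2\,\|\sqrt{\mu_\theta}+\sqrt\nu P\|_2\le\ep.\qedhere
\]
\end{proof}

The next lemma ensures that the final convex program is well conditioned.

\begin{lemma}\label{l:sup}
If $\theta\in\Theta$ and $P$ is multilinear of degree at most $k$, then $\max_\X|P|\le C(4d)^k\,\E_\theta|P|$.
\end{lemma}

\begin{proof}
Fix $x\in\X$. Draw $X\sim\mu_\theta$, and obtain $X^u$ by overwriting each $X_i$ with $x_i$ independently with probability $u$. Then $f(u)=\E P(X^u)$ is a polynomial of degree at most $k$, and $f(1)=P(x)$. All single-site conditional probabilities of $\mu_\theta$ are at least a constant $\beta>0$. Summing over the overwritten set $J$ gives
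\[
\Pr(X^u=x')\le\sum_{J\subseteq[d]}u^{|J|}\Pr(X_{J^c}=x'_{J^c})\le(1+u/\beta)^d\mu_\theta(x').
\]
So $|f|\le e^{1/\beta}\E_\theta|P|$ on $[0,1/d]$. By the extremal property of the Chebyshev polynomials, $|f(1)|\le(4d)^k\max_{[0,1/d]}|f|$.
\end{proof}

\subsection{Step 4: A convex likelihood problem and completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}a)]
Assume that the conclusion of Proposition~\ref{p:list} holds, and let $\nu_j=\mu_{\theta_j}$. Let $\phi(x)$ be the vector of all multilinear monomials of degree at most $k$, where $k=O(\tau)$ is the degree that Lemma~\ref{l:poly} requires for $\Delta^2\le Ct$. By Parseval's identity, the coefficient vector of a polynomial $P$ has norm at most $\max|P|$. So Lemma~\ref{l:sup} shows that the matrices $\Gamma_j=\E_{\nu_j}\phi\phi^\top$ have eigenvalues between $d^{-O(\tau)}$ and $d^{O(\tau)}$.

By sampling, we can therefore compute in time $d^{O(\tau)}$ matrices $\tilde\Gamma_j$ with $(1-\ep)\Gamma_j\preceq\tilde\Gamma_j\preceq(1+\ep)\Gamma_j$. We also estimate the normalizers, which gives explicit functions $\tilde\nu_j=\kappa_j\nu_j$ with $|\kappa_j-1|\le\ep$. Let $\bar\nu=M^{-1}\sum_j\tilde\nu_j$, and consider the convex set
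\[
\cQ=\Big\{\ep\bar\nu+\sum_{j=1}^M\tilde\nu_j\,\phi^\top A_j\phi\ :\ A_j\succeq0,\ \sum_j\ip{A_j,\tilde\Gamma_j}=1\Big\}.
\]
Every $q\in\cQ$ has total mass $1\pm C\ep$ and satisfies $\ep\le q/\bar\nu\le d^{O(\tau)}$. Apply Lemma~\ref{l:poly} to each field covered by Proposition~\ref{p:list}, average the functions $\nu_jP^2$ over $\Pi$, and rescale by a factor $1\pm C\ep$. This yields $q^\star\in\cQ$ with $\|q^\star-p\|_1\le C\ep$.

Let $\hat q$ maximize the average of $\log q$ on a fresh sample over $q\in\cQ$, up to additive error $\ep$. This is a concave problem in the matrices $A_j$. The dimension and diameter of its feasible set, and the Lipschitz constant of $\log(q(x)/\bar\nu(x))$ as a function of these matrices, are all $d^{O(\tau)}$. So it can be solved in time $d^{O(\tau)}$. By Hoeffding's inequality and a union bound over a net, $d^{O(\tau)}$ samples make all empirical means of $\log(q/\bar\nu)$, $q\in\cQ$, accurate to $\ep$ with probability $0.99$. Comparing $\hat q$ with $(\hat q+q^\star)/2\in\cQ$ then gives
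\[
\E_p\log\frac{\hat q+q^\star}{2\hat q}\le3\ep.
\]
The integrand is at least $-\log2$. It is also at least $\log\sqrt{q^\star/\hat q}\ge1-\sqrt{\hat q/q^\star}$. Hence it dominates $g=\max\{-1,1-\sqrt{\hat q/q^\star}\}$, and $|g|\le1$. It follows that
\[
\sum_x\big(q^\star-\sqrt{q^\star\hat q}\big)\le\sum_xq^\star g\le\E_pg+\|q^\star-p\|_1\le C\ep.
\]
The masses of $q^\star$ and $\hat q$ differ by at most $C\ep$. So $\|\sqrt{q^\star}-\sqrt{\hat q}\|_2^2\le C\ep$, and $\|\hat q-p\|_1\le C\sqrt\ep$.

To sample, draw $j$ uniformly and $x\sim\nu_j$, and accept with probability proportional to $\ep/M+\phi(x)^\top A_j\phi(x)$. The acceptance rate is $d^{-O(\tau)}$, and the accepted point has a law within total variation $C\ep$ of the normalization of $\hat q$. Replacing $\ep$ by $c\ep^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b)]
Use Proposition~\ref{p:list} with a small constant $\ep$, so that $\tau=O(l)$. Draw one fresh point $x$ with latent parameter $\theta=(S,h)$. Let $(\hat S,\hat h)$ be the list entry that maximizes $\tilde\nu_j(x)$.

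With probability at least $0.98$, some entry has $\Delta(\theta,\theta_j)^2\le Cl$. By Lemma~\ref{l:geo}(b) at $u=-\eta$ and Markov's inequality, this entry satisfies $\nu_j(x)\ge e^{-Cl}\mu_\theta(x)$ with probability $0.99$. The selected entry then satisfies the same bound with a larger $C$. By Lemma~\ref{l:geo}(b) at $u=1/2$ and a union bound, with probability $0.99$ all entries satisfy
\[
\sqrt{\nu_j(x)/\mu_\theta(x)}\le100M\exp(-c\Delta(\theta,\theta_j)^2).
\]
So the selected entry has $\Delta^2\le C(l+\log M)\le Cl\log d$. Lemma~\ref{l:geo}(a) gives the claim.
\end{proof}

\appendix

\section{Hardness Above the Threshold}\label{app:hard}

We use the standard orthogonality argument for statistical queries~\cite{BFJ}.

\begin{lemma}\label{l:sq}
Let $\mu$ and $P_T=(1+g_T)\mu$, $T\in\mathcal T$, be distributions, where $|g_T|\le1$ and the $g_T$ are orthogonal in $L^2(\mu)$. Let $p_T$ be distributions with $\TV(p_T,P_T)\le\zeta/4$ and pairwise distances greater than $2\ep$. An SQ algorithm with tolerance $\zeta$ that learns each $p_T$ to error $\ep$ with probability at least $1/2$ has cost at least $(|\mathcal T|-2)/8$.
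\end{lemma}

\begin{proof}
Let the oracle return $\E_\mu\varphi$ whenever this answer is valid. It is invalid for $p_T$ only if $|\E_\mu[\varphi g_T]|>\zeta/2$. By Bessel's inequality, this happens for at most $4/\zeta^2$ indices $T$. Fix the random bits, and consider the execution in which all answers are $\E_\mu\varphi$. It is the true execution for all but $4\cdot\text{cost}$ indices, and its output is correct for at most one index. Averaging over the random bits gives $4\cdot\text{cost}+1\ge|\mathcal T|/2$.
\end{proof}

\paragraph{Blocks that store bits.} Fix $1<\beta<\min\{\gamma,2\}$. Let $k=\lfloor d^{1/4}\rfloor-1$, and let $b$ be the odd number in $\{k^3,k^3+1\}$. Form $k$ disjoint blocks of $b$ spins. Let $S_0$ have off-diagonal entries $\beta/b$ within blocks and zeros elsewhere, and let $\mu=\mu_{S_0,0}$. Both the width and the spectral diameter of $S_0$ are at most $\beta$. Let $M_j$ be the average spin of block $j$ and $\sigma_j$ its sign. Under $\mu$ the signs are independent and uniform.

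Let $F(s)=\beta s^2/2+\mathrm{Ent}((1+s)/2)$, where $\mathrm{Ent}$ is the binary entropy in nats. As $\beta>1$, the maximizers of $F$ on $[-1,1]$ are $\pm m_*$ for some $m_*\in(0,1)$, and $F''(m_*)<0$. Thus $F(s)\le F(m_*)-c(|s|-m_*)^2$. The entropy bounds on binomial coefficients give $\mu(M_j=s)\le Cb\exp(b(F(s)-F(m_*)))$. Hence, for large $k$,
\begin{equation}\label{eq:cw}
\mu\Big(\max_j|M_j/m_*-\sigma_j|>\frac1{2k}\Big)\le Ckb^2e^{-cb/k^2}\le e^{-ck}.
\end{equation}

\paragraph{A latent variable that computes a parity.} Let $\emptyset\ne T\subseteq[k]$ and $\rho\in(0,1]$. Put $\chi_T=\prod_{j\in T}\sigma_j$ and $P_T=(1+\rho\chi_T)\mu$. Let $v$ have entries $1/(bm_*)$ on the blocks in $T$ and zeros elsewhere. For $z\in\{-|T|,-|T|+2,\dots,|T|\}$ and $y\in[z-1,z+1)$ set
\[
w(y)=1+\rho(-1)^{(|T|-z)/2},
\]
and let $w=0$ elsewhere. Define $p_T$ as the $x$-marginal of \eqref{eq:tilt}.

The perturbation $-kvv^\top$ has absolute row sums at most $k^2/(bm_*^2)=O(1/k)$. So it changes the width and the spectral diameter by $O(1/k)$. The fields $kyv$ lie on a line and have entries $O(1/k)$, since $|y|\le k+1$. Hence $p_T\in\cP(\gamma,B,1)$ for large $d$.

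We have $p_T(x)\propto\mu(x)\,\E\,w(v^\top x+\xi)$ with $\xi\sim N(0,1/k)$. Outside the event in \eqref{eq:cw}, $v^\top x$ is within $1/2$ of $\sum_{j\in T}\sigma_j$. If also $|\xi|<1/2$, then $w(v^\top x+\xi)=1+\rho\chi_T$. Since $0\le w\le2$ and $\Pr(|\xi|\ge1/2)\le2e^{-k/8}$, we conclude that
\begin{equation}\label{eq:close}
\TV(p_T,P_T)\le e^{-ck}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
a) Take $\rho=1$. The $2^k-1$ functions $\chi_T$ are orthogonal under $\mu$, and the $P_T$ have pairwise distance $1/2$. If $\zeta\ge4e^{-ck}$, apply Lemma~\ref{l:sq} and \eqref{eq:close}. Otherwise one query already costs $e^{\Omega(k)}$.

b) Take $\rho=1/2$. We turn a vector $\sigma\in\{-1,1\}^k$ into a point of $\X$ by drawing from $\mu$ and negating those blocks whose sign differs from $\sigma_j$. This is efficient, because a block is uniform given its sum. Uniform vectors become samples from $\mu$, and noisy parity vectors become samples from $P_T$. By \eqref{eq:close}, polynomially many samples from $P_T$ are statistically indistinguishable from samples from $p_T$.

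Run the learner, and cut off both it and its hypothesis $f$ at their polynomial time bounds. Suppose that we are in the parity case and that the normalization $q$ of $f$ is within $1/10$ of $p_T$. Since $\TV(P_T,\mu)=1/4$, the set $A=\{q>\mu\}$ satisfies
\[
P_T(A)-\mu(A)\ge\TV(q,\mu)-\tfrac1{10}-o(1)\ge\tfrac1{20}-o(1).
\]
This set is a superlevel set of the computable statistic $f/\mu$. Apply a two-sample Kolmogorov--Smirnov test to this statistic, on fresh transformed inputs and on samples from $\mu$. With a constant number of samples it detects the gap with probability $0.99$. In the uniform case both samples have the same law, and it rejects with probability at most $0.01$. This contradicts the LPN assumption.
\end{proof}

\section{Optimality of the Exponent}\label{app:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}a)]
Let $S=0$, and form $l$ blocks of size $\lfloor d/l\rfloor\ge\lfloor\sqrt d\rfloor$. The $j$-th latent variable is the common field of block $j$. Let each block mean range over a grid in $[0,1/2]$ with spacing $d^{-1/8}$. This gives $K\ge(d^{1/8}/2)^l$ latent values. By Hoeffding's inequality, rounding the block averages recovers the latent value from $x$ with probability $1-o(1)$. So a learner yields an estimator for an arbitrary distribution on $K$ symbols with total variation error $1/10+o(1)$. This classically requires $\Omega(K)$ samples.
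\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}b)]
Let $\gamma_0\le\min\{\gamma,1\}$ be a small constant, let $T\subseteq[d]$ have size $m\ge2$, and let $\delta=\frac12\exp(-\pi^2m/(8\gamma_0))$. We show that the sparse noisy parity
\[
p_T(x)=2^{-d}\Big(1+\delta\prod_{i\in T}x_i\Big)
\]
belongs to $\cP(\gamma,B,1)$.

Let $\varphi$ be the centered Gaussian density with variance $s^2=\gamma_0/m$, and put
\[
w(y)=\varphi(y)\Big(1+\frac12\cos\Big(\frac{\pi y}{2s^2}-\frac{\pi m}2\Big)\Big).
\]
The Gaussian moment generating function gives
\[
\int e^{uy-s^2u^2/2}w(y)\,dy=1+\delta\cos\frac{\pi(u-m)}2.
\]
For $u=\sum_{i\in T}x_i$ the cosine equals $\prod_{i\in T}x_i$. So $p_T$ is a mixture of Ising models with field $y$ on $T$ and interactions $-s^2$ within $T$. Their width and spectral diameter are at most $\gamma_0$.

It remains to replace $w$ by a nonnegative measure on $[-2,2]$ that gives the same integrals to $e^{uy}$ for $u\in\{-m,-m+2,\dots,m\}$. The cone generated by the positive vectors $(e^{uy})_u$, $|y|\le2$, is closed. By the separation theorem it suffices to prove $\int fw\ge0$ for every $f(y)=\sum_uc_ue^{uy}$ that is nonnegative on $[-2,2]$.

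We can write $f(y)=e^{-my}P(e^{2y})$ with $\deg P\le m$. Expanding $P$ in the Legendre polynomials of $[e^{-2},e^2]$ gives $|P(z)|\le(C(1+|z|))^m\int_{e^{-2}}^{e^2}|P|$ with an absolute constant $C$. Therefore $|f(y)|\le(Ce^{|y|})^m\int_{-1}^1f$ for all $y$. As $\varphi/2\le w\le3\varphi/2$,
\[
\int fw\ge\frac{\varphi(1)}2\Big(\int_{-1}^1f\Big)\Big[1-3\int_{|y|>2}\Big(Ce^{|y|-(y^2-1)/(2\gamma_0)}\Big)^mdy\Big].
\]
The bracket is nonnegative for all $m$ once $\gamma_0$ is small enough. Thus $p_T\in\cP(\gamma,B,1)$.

Now choose the largest $m$ with $\delta\ge5\ep$. Then $m\asymp\log(1/\ep)$ and $m\le\sqrt d$. The $\binom dm\ge d^{m/2}$ distributions $p_T$ have pairwise distance $\delta/2>2\ep$. Lemma~\ref{l:sq}, with $\mu$ uniform and $P_T=p_T$, finishes the proof.
\end{proof}

The construction also gives a reduction. A parity on $m$ coordinates with constant noise can be diluted to bias $\delta$ by mixing in uniform samples. With the test from Appendix~\ref{app:hard} on $O(\delta^{-2})$ samples, a learner that outputs an evaluable hypothesis in time $d^{o(\log(1/\ep))}$ would detect such parities in time $2^{O(m)}d^{o(m)}$.

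\end{document}
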